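\documentclass[twocolumn,twoside]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\by}{\mathbf{y}}

\begin{document}

\title{A Short Proof of the Exponent Formula for a Kronecker
Product of Polarizing Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lee and Yang showed that the partial distances of a Kronecker
product of binary polarizing matrices are the products of the
partial distances of its factors, so that its exponent is a weighted
average of their exponents. We obtain the product formula from a
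single exact minimization. When vectors are written as arrays, the
minimum defining a partial distance splits into independent minima,
one for each column, and each of these can be read off from the
definition. The proof uses no earlier result on codes or channels,
and it is valid for nonsingular matrices over any field.
\end{abstract}

\begin{IEEEkeywords}
Polar codes, polarizing matrix, partial distances, exponent,
Kronecker product, product codes.
\end{IEEEkeywords}

\section{Introduction}

Ar{\i}kan's polar codes \cite{Arikan} achieve the capacity of
symmetric binary-input discrete memoryless channels (BI-DMCs) under
successive cancellation (SC) decoding. Ar{\i}kan and Telatar
\cite{AT} found how fast their error probability decays. Korada,
\c{S}a\c{s}o\u{g}lu and Urbanke \cite{KSU} treated general
polarizing matrices and expressed the speed of decay, called the
exponent, through the partial distances of the matrix.

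Large polarizing matrices can be built from small ones by the
Kronecker product. Lee and Yang \cite{LY} proved that, for binary
polarizing matrices $A$ and $B$, the partial distances of
$A\otimes B$ are the products of those of $A$ and $B$, and they
deduced a formula for the exponent. Their argument is organized in
seven lemmas and rests on inclusion--exclusion expansions of two
auxiliary weight functions. Camps, Mart\'{\i}nez-Moro and Sarmiento
\cite{CMS} extended the exponent formula to nonsingular matrices
over finite fields. Bhandari, Bansal and Lalitha
\cite[Theorem IV.2]{BBL} proved the product formula when $A$ is
Ar{\i}kan's $2\times2$ matrix, by a case analysis with the triangle
inequality. There is also a route through channels, which combines
the recursive structure of the bit channels with the Bhattacharyya
bounds of \cite[Lemma 13]{KSU}. Benammar \emph{et al.} \cite{BBGL}
take it to find the exponent of multi-kernel polar codes.

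In this paper we prove the product formula directly from the
definition, for nonsingular matrices over any field. Counting weight
column by column is a classical idea, which we borrow from the
distance bounds for product codes \cite{Elias}, generalized
concatenated codes \cite{BZ} and matrix-product codes \cite{BN}.
There one bounds the weight from below and, to get equality,
separately exhibits a word meeting the bound. Our observation is that
for partial distances the count is already exact. Each later block of
rows of $A\otimes B$ involves a whole basis, namely the rows of $B$,
so the columns can be minimized independently. The proof is therefore
one chain of equalities. It needs no weight expansion, induction,
case analysis on the row index, pair of matching bounds, or channel.
The formulas themselves are not new. Our comparison is with the
arguments in the arXiv versions of \cite{LY}, \cite{BBL} and
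\cite{BBGL}; we have not examined the proof in \cite{CMS}.

Section II fixes the notation and recalls partial distances and the
exponent. Section III contains the one lemma that we need. The
product formula and the exponent formula are proved in Section IV.
Section V works through examples, and Section VI concludes the paper.

\section{Preliminaries}

\subsection{Basic Notation and Definitions}

Let $\F$ be a field; the setting of \cite{LY} is $\F=\F_2$. The
Hamming weight $w(\ba)$ is the number of nonzero entries of
$\ba\in\F^{l}$. The distance from $\ba$ to a linear code
$\C\subseteq\F^{l}$ is
\[
 d(\ba,\C)=\min_{\bc\in\C}w(\ba-\bc).
\]
Angle brackets denote linear span, and the empty list spans
$\{\mathbf 0\}$.

For $\ba\in\F^{l}$ and $\by\in\F^{m}$, put
$\ba\otimes\by=[a_1\by,\ldots,a_l\by]\in\F^{lm}$. If $A$ has rows
$\ba_1,\ldots,\ba_{l_1}$ and $B$ has rows $\bb_1,\ldots,\bb_{l_2}$,
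then $A\otimes B$ is the matrix whose row number $(i-1)l_2+j$ is
$\ba_i\otimes\bb_j$. This product is bilinear and associative.

\subsection{Partial Distances and the Exponent}

\begin{definition}[\cite{KSU}]\label{def:pd}
The partial distances of a matrix $G$ with rows
$\bg_1,\ldots,\bg_l$ are
\[
 D_{G,i}=d(\bg_i,\langle\bg_{i+1},\ldots,\bg_l\rangle),
 \qquad 1\le i\le l.
\]
If $G$ is a nonsingular $l\times l$ matrix with $l\ge2$, these
numbers are positive, and the exponent of $G$ is
\begin{equation}\label{eq:E}
 E(G)=\frac1l\sum_{i=1}^{l}\log_l D_{G,i}.
\end{equation}
\end{definition}

A binary square matrix is \emph{polarizing} if it is nonsingular and
no permutation of its columns makes it upper triangular \cite{KSU}.
The next theorem gives the meaning of (\ref{eq:E}) for such matrices.
Our proofs use only Definition~\ref{def:pd}.

\begin{theorem}[{\cite[Theorem 14]{KSU}}]\label{thm:KSU}
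On a symmetric BI-DMC of capacity strictly between $0$ and $1$, the
rate of polarization of an $l\times l$ binary polarizing matrix $G$
equals $E(G)$.
\end{theorem}

In particular, fix a rate below capacity and a number $\beta<E(G)$.
For all large $n$, the polar code built from the $n$th Kronecker
power $G^{\otimes n}$ has block error probability at most
$2^{-l^{n\beta}}$ under SC decoding.

\section{Column Weights of a Kronecker Product}

Write a vector of $\F^{lm}$, row by row, as an $l\times m$ array,
and regard its columns as vectors of $\F^{l}$. The weight of the
vector is the sum of the weights of its columns, and column $t$ of
$\ba\otimes\by$ is $y_t\ba$. For a linear code $\C\subseteq\F^{l}$,
let $\C^{[m]}$ be the code of all arrays whose $m$ columns lie
in~$\C$.

\begin{lemma}\label{lem:col}
For any linear code $\C\subseteq\F^{l}$, any $\ba\in\F^{l}$ and any
$\by\in\F^{m}$,
\[
 d(\ba\otimes\by,\C^{[m]})=d(\ba,\C)\,w(\by).
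\]
\end{lemma}
\begin{IEEEproof}
The columns of a word of $\C^{[m]}$ are chosen independently, so
\[
 d(\ba\otimes\by,\C^{[m]})=\sum_{t=1}^{m}d(y_t\ba,\C).
\]
The $t$th term is $0$ if $y_t=0$. Otherwise it is $d(\ba,\C)$,
because a nonzero scalar preserves weights and maps $\C$ onto itself.
\end{IEEEproof}

\section{Main Results}

Let $A$ and $B$ be nonsingular matrices over $\F$, of sizes
$l_1\times l_1$ and $l_2\times l_2$, with rows $\ba_i$ and $\bb_j$.
Every pair of binary polarizing matrices is of this kind. The
following is \cite[Theorem 12]{LY} in that case.

\begin{theorem}\label{thm:pd}
If $A$ and $B$ are nonsingular, then for $1\le i\le l_1$ and
$1\le j\le l_2$,
\[
 D_{A\otimes B,\,(i-1)l_2+j}=D_{A,i}\,D_{B,j}.
\]
\end{theorem}
\begin{IEEEproof}
Put
\[
 \C=\langle\ba_{i+1},\ldots,\ba_{l_1}\rangle,\quad
 Y=\bb_j+\langle\bb_{j+1},\ldots,\bb_{l_2}\rangle .
\]
The rows of $A\otimes B$ below $\ba_i\otimes\bb_j$ form two groups.
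\begin{itemize}
\item The rows $\ba_i\otimes\bb_s$ with $s>j$. Adding their linear
combinations to $\ba_i\otimes\bb_j$ gives exactly the vectors
$\ba_i\otimes\by$ with $\by\in Y$.
\item The rows $\ba_r\otimes\bb_s$ with $r>i$ and $s$ arbitrary.
Since the $\bb_s$ span $\F^{l_2}$, replacing them by the unit vectors
$\be_t$ does not change the span of this group. The array
$\ba_r\otimes\be_t$ has $\ba_r$ in column $t$ and zeros elsewhere,
so that span is $\C^{[l_2]}$.
\end{itemize}
Hence, by Definition~\ref{def:pd} and Lemma~\ref{lem:col},
\begin{align}
 D_{A\otimes B,\,(i-1)l_2+j}
 &=\min_{\by\in Y}d(\ba_i\otimes\by,\C^{[l_2]})\nonumber\\
 &=d(\ba_i,\C)\min_{\by\in Y}w(\by)\nonumber\\
 &=D_{A,i}\,D_{B,j}.\label{eq:chain}
\end{align}
\end{IEEEproof}

\medskip

The exponent formula \cite[Theorem 13]{LY} now follows by taking
logarithms, as in \cite{LY}.

\begin{theorem}\label{thm:exp}
If $A$ and $B$ are nonsingular and $l_1,l_2\ge2$, then
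\[
 E(A\otimes B)=\frac{E(A)}{\log_{l_1}l_1l_2}
              +\frac{E(B)}{\log_{l_2}l_1l_2}.
\]
\end{theorem}
\begin{IEEEproof}
By Theorem~\ref{thm:pd}, the partial distances of $A\otimes B$ are
positive, so it is nonsingular, and
\begin{align*}
 E(A\otimes B)\ln(l_1l_2)
 &=\frac1{l_1l_2}\sum_{i,j}(\ln D_{A,i}+\ln D_{B,j})\\
 &=E(A)\ln l_1+E(B)\ln l_2 .
\end{align*}
Divide by $\ln(l_1l_2)$.
\end{IEEEproof}

\medskip

Thus $E(A\otimes B)$ is an average of $E(A)$ and $E(B)$ with positive
weights that depend only on the sizes. For fixed sizes it is strictly
increasing in each of the two exponents. The statements for several
factors \cite[Theorems 16 and 17]{LY} are equally immediate.

\begin{corollary}\label{cor:many}
For $1\le r\le N$, let $A_r$ be a nonsingular $l_r\times l_r$ matrix
over $\F$ with $l_r\ge2$, and let $1\le i_r\le l_r$. Put
$G=A_1\otimes\cdots\otimes A_N$, $l=l_1\cdots l_N$ and
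$k=1+\sum_{r=1}^{N}(i_r-1)\prod_{s>r}l_s$. Then
\[
 D_{G,k}=\prod_{r=1}^{N}D_{A_r,i_r},\qquad
 E(G)=\sum_{r=1}^{N}\frac{E(A_r)}{\log_{l_r}l}.
\]
In particular, $E(A_1^{\otimes N})=E(A_1)$.
\end{corollary}
\begin{IEEEproof}
Apply Theorem~\ref{thm:pd} and the identity in the proof of
Theorem~\ref{thm:exp} to
$(A_1\otimes\cdots\otimes A_{r-1})\otimes A_r$ for $r=2,\ldots,N$.
\end{IEEEproof}

\medskip

The proofs are now complete. Three remarks put them in context.

\medskip
\noindent\textbf{Remark 1}: A Kronecker product of binary polarizing
matrices is polarizing, so Theorem~\ref{thm:KSU} applies to it.
Indeed, a nonsingular binary matrix has all partial distances equal
to $1$ exactly when each code $\langle\bg_i,\ldots,\bg_l\rangle$
arises from the next one by adjoining a unit vector, that is, when
some column permutation makes the matrix upper triangular. So it is
polarizing exactly when some partial distance exceeds $1$, and
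Theorem~\ref{thm:pd} passes this property to products.

\medskip
\noindent\textbf{Remark 2}: Theorem~\ref{thm:pd} remains true for
singular or rectangular matrices with $l_1$ and $l_2$ rows. Nothing
about $A$ was used. If $B$ has $m$ columns, the second group of rows
spans a subcode $V$ of $\C^{[m]}$. Let $\bc\in\C$ be nearest to
$\ba_i$. For $\by\in Y$, the word $\bc\otimes\by$ lies in $V$, since
$\by$ is in the row space of $B$, and its distance from
$\ba_i\otimes\by$ is $d(\ba_i,\C)w(\by)$. By Lemma~\ref{lem:col} no
word of $\C^{[m]}$ is closer. Thus (\ref{eq:chain}) holds with $V$ in
place of $\C^{[l_2]}$.

\medskip
\noindent\textbf{Remark 3}: Section III of \cite{LY} leads up to the
following inequality for binary vectors \cite[Lemma 11]{LY}. If
$\ba_1$ has least weight in its coset of
$\C=\langle\ba_2,\ldots,\ba_K\rangle$, then
\[
 w\Bigl(\sum_{k=1}^{K}\ba_k\otimes\bb_k\Bigr)\ge w(\ba_1)w(\bb_1)
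\]
for all $\bb_1,\ldots,\bb_K\in\F_2^{m}$. This follows at once from
Lemma~\ref{lem:col}, since the terms with $k\ge2$ lie in $\C^{[m]}$.
The weight exclusion functions of \cite{LY} count the positions $t$
at which $\bb_1,\ldots,\bb_K$ show a given pattern of bits. Summing
over $t$ instead of over patterns makes them unnecessary.

\section{Design Examples}

We illustrate the proof on two binary matrices studied in \cite{LY},
namely $G_{6,L}=G_2\otimes G_{3,L}$ and $G_{6,H}=G_2\otimes G_{3,H}$,
where
\[
 G_2=\begin{bmatrix}1&0\\1&1\end{bmatrix},
\]
\[
 G_{3,L}=\begin{bmatrix}1&0&0\\1&0&1\\1&1&1\end{bmatrix},\quad
 G_{3,H}=\begin{bmatrix}1&0&0\\1&1&0\\0&1&1\end{bmatrix}.
\]

For the third row of $G_{6,L}$ we have $i=1$ and $j=3$, so
$\ba_1=[1,0]$, $\C=\{[0,0],[1,1]\}$ and $Y=\{[1,1,1]\}$. The coset to
be searched consists of the eight $2\times3$ arrays in which each
column is $[1,0]$ or $[0,1]$. Every column contributes $1$, and the
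partial distance is $3$. The code spanned by rows $3$ to $6$ has
minimum distance only $2$. This is why the proof works with cosets:
the minimum distance of the code spanned by the last rows need not be
the partial distance of the first of them.

The three factors have partial distances $(1,2)$, $(1,1,3)$ and
$(1,2,2)$. Theorem~\ref{thm:pd} gives $(1,1,3,2,2,6)$ for $G_{6,L}$
and $(1,2,2,2,4,4)$ for $G_{6,H}$. Therefore
\begin{align*}
 E(G_{6,L})&=\tfrac16\log_6 72\approx0.398,\\
 E(G_{6,H})&=\tfrac16\log_6 128\approx0.451,
\end{align*}
in agreement with \cite[Table I]{LY}.

\section{Conclusions}

For nonsingular matrices over any field, the minimization that
defines a partial distance of $A\otimes B$ separates over the columns
of an array. Each column selected by a vector $\by$ in the coset of
$\bb_j$ costs exactly $D_{A,i}$, the other columns cost nothing, and
the best $\by$ selects $D_{B,j}$ columns. This gives the product
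formula of Lee and Yang, and with it their formula for the exponent.

\end{document}
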